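\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\diff}{\,\mathrm{d}}
\allowdisplaybreaks

\title{The Size of Exact Convex Formulations\\ of Bicriteria Traffic Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bicriteria traffic assignment, each traveler minimizes travel time plus a personal weight times toll.
For continuously distributed weights, the known exact finite-dimensional convex formulations have a variable for every path, and hence exponential size.
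We show that the best possible worst-case size on networks with $n$ nodes is $n^{\Theta(\log n)}$.
The upper bound is an explicit semidefinite formulation in arc variables.
It applies to all histogram distributions, with atoms and gaps allowed, and to piecewise polynomial quantile functions of fixed degree.
Its size is quadratic on series-parallel networks and polynomial on networks of bounded treewidth.
The lower bound is unconditional.
It holds for planar networks with one origin-destination pair, for every distribution whose support contains an interval, and for all formulations built from semidefinite constraints and arbitrary convex functions of one variable.
We also show that a small formulation has to exploit the form of the distribution.
Among formulations that serve all distributions at once, the path formulation of Aguirre, Kleywegt, and Monteiro has exactly the least possible number of distribution-dependent terms on a family of series-parallel networks, and that number is exponential.
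\end{abstract}

\section{Formulations of the Bicriteria Traffic Assignment Problem}
\label{sec:problem}

In the bicriteria traffic assignment problem (BiTAP), a continuum of users travels through a congested network.
Each user takes a path that minimizes travel time plus toll, with the toll multiplied by a weight that varies from user to user.
If all users have the same weight, then equilibria are the solutions of a convex problem with one flow variable per arc and origin-destination (OD) pair.
If the weights are continuously distributed, then all exact finite-dimensional convex formulations that we know of enumerate the paths.
We determine how much of this exponential growth can be avoided.

We follow the notation of Aguirre et al.\ (2026).
The directed network $(\mathcal N,\cA)$ has $n$ nodes and $m$ arcs, and may have parallel arcs.
Arc $a$ has a toll $s_a\ge0$ and a continuous nondecreasing travel time $t_a:\R_+\to\R_+$.
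Each OD pair $\pi\in\Pi$ has a demand $D^\pi>0$, a nonempty set $\cR^\pi$ of simple paths, and a weight distribution $G^\pi$ with bounded support in $\R_+$.
Path $r$ has toll $S_r$ and time $T_r$, and costs $T_r+wS_r$ to a user with weight $w$.
We identify a distribution $G$ with its measure, write $[\underline w,\overline w]$ for the convex hull of its support, and let
\[
\varphi_G(p) := \int_0^p G^{-1}(u)\diff u, \qquad p\in[0,1].
\]
Number the paths of $\pi$ so that $S^\pi_1\ge\dots\ge S^\pi_{R^\pi}$, and let $S^\pi_{R^\pi+1}:=0$.
Let $q^\pi_r$ be the fraction of the demand of $\pi$ on path $r$, let $x(q)$ be the resulting arc flows, and let
\[
\Psi(x) := \sum_{a\in\cA}\int_0^{x_a}t_a(u)\diff u,
\qquad
\phi(q) := \sum_{\pi\in\Pi}D^\pi\sum_{r=1}^{R^\pi}\big(S^\pi_r-S^\pi_{r+1}\big)\,\varphi_{G^\pi}\big(q^\pi_1+\dots+q^\pi_r\big).
\]
Aguirre et al.\ (2026) proved that the problem
\begin{equation}
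\label{eq:path}
\min_q\ \Psi(x(q))+\phi(q)
\end{equation}
is convex, and that each of its optimal solutions gives an equilibrium.

Everything in \eqref{eq:path} except the travel times is captured by the closed convex set
\[
\cE := \big\{(x,\zeta)\in\R^{\cA}\times\R \;:\; x\ge x(q)\text{ and }\zeta\ge\phi(q)\text{ for some }q\big\}.
\]
Problem \eqref{eq:path} has the same optimal value as $\min\{\Psi(x)+\zeta:(x,\zeta)\in\cE\}$.
If travel times are positive, then the two problems also have the same optimal arc flows.
The set $\cE$ does not depend on a choice of model.
Constant travel times already determine its support function, so it is the only closed, convex, upward closed set that gives the correct optimal value for all travel times.
We therefore ask how concisely $\cE$ can be described.

\begin{definition}
\label{def:formulation}
A \emph{formulation} of \emph{size} $N_1+N_2$ is a representation of $\cE$ as an affine image of a set
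\[
Z=\big\{z \;:\; \lambda_0(z)\succeq0,\ \ \lambda_j(z)\in C_j\ \text{ for } j=1,\dots,N_2\big\}.
\]
Here $z$ has any finite dimension, $\lambda_0$ is an affine map to the symmetric matrices of order $N_1$, the other $\lambda_j$ are affine maps to $\R^2$, and the $C_j\subset\R^2$ are arbitrary convex sets.
The formulation is \emph{semidefinite} if $N_2=0$.
\end{definition}

A linear inequality adds one to the size, and linear equations are free.
A set $C_j$ can be the epigraph of any convex function of one variable.
Thus \eqref{eq:path} is a formulation of size $O(m+\sum_\pi R^\pi)$, whatever the distributions are.

\begin{example}
\label{ex:binary}
Let $k\ge2$.
The nodes are $1,\dots,k$ and a destination, and node $1$ is the origin.
For each $i<k$, two \emph{forward} arcs with tolls $0$ and $2^{k-i}$ lead from $i$ to $i+1$.
For each $i\le k$, an \emph{exit} arc with toll $2^{k-i}$ leads from $i$ to the destination.
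The demand is $1$.
This network is series-parallel and has $3k-2$ arcs.
It has $R=2^k-1$ paths, whose tolls are $1,2,\dots,R$.
Each path carries all the demand for some choice of travel times, so no path can be left out of \eqref{eq:path} in advance.
\hfill$\square$
\end{example}

We prove three main results.
\begin{enumerate}
\item
For piecewise uniform distributions, and more generally for piecewise polynomial quantile functions of fixed degree, there is a semidefinite formulation whose size is $n^{O(\log n)}$ times a polynomial in the input size (Theorem~\ref{thm:upper}).
For Example~\ref{ex:binary} with uniform weights, its size is $O(k^2)$.
\item
For every distribution whose support contains an interval, there are planar networks on which every formulation has size $n^{\Omega(\log n)}$ (Theorem~\ref{thm:lower}).
\item
A convex formulation for Example~\ref{ex:binary} that serves all distributions at once needs $R-1$ occurrences of $\varphi_G$, which is the number in \eqref{eq:path} (Theorem~\ref{thm:free}).
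\end{enumerate}
The proofs are in the Electronic Companion.

\section{Related Literature}
\label{sec:literature}

Beckmann et al.\ (1956) gave the convex formulation for one user class, and Dafermos (1972) treated finitely many classes.
For the BiTAP with finitely supported weights, this gives a formulation of polynomial size with one copy of the network per class and OD pair.

Leurent (1993) gave a convex formulation in path flows for distributions with a positive density.
Dial (1996) and Marcotte and Zhu (1997) used arc flows that are functions of the weight, and Marcotte (1999) compared these approaches with a nonconvex formulation in weight thresholds.
In the function-valued formulations, the objective depends only on the flow and the total user weight on each arc, and Dial's algorithms work with these aggregates.
We use the same aggregates, and give an explicit description of the values that they can take.

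Aguirre et al.\ (2026) extended the convex path formulation to arbitrary bounded distributions and to tied tolls.
They handled its exponential size by generating paths with a parametric shortest path algorithm.
Their formulation is our starting point, and all the distributions in their examples and experiments are covered by Theorem~\ref{thm:upper}.

Gusfield (1980) showed that a parametric shortest path problem has $n^{O(\log n)}$ breakpoints.
This bounds the number of paths needed for \emph{given} travel times.
As Example~\ref{ex:binary} shows, it does not bound the number needed in a formulation.
Nor does an efficient optimization algorithm automatically give a small formulation; see Rothvoss (2017) for the linear case.
We use the path-halving recursion of Savitch (1970), which also underlies Gusfield's bound, to pass from series-parallel networks to general networks.

Carstensen (1983) and Mulmuley and Shah (2001) constructed networks with $n^{\Omega(\log n)}$ breakpoints, and Gajjar and Radhakrishnan (2019) made them planar.
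Many breakpoints do not by themselves force a large formulation: the polygon of toll-time pairs in these examples is a projection of the ordinary flow polytope.
Our Lemma~\ref{lem:network} borrows the recursion with a mirrored copy from these papers, and the planarization by straight segments from Gajjar and Radhakrishnan.
We need additional properties, so we give a complete construction.

Border (1991) and Queyranne (1993) described feasible first moments by one inequality per subset, for auctions and for schedules respectively.
Kleiner et al.\ (2021) discuss the connection of such results with majorization.
For parallel arcs, our Theorem~\ref{thm:antichain} is a classical statement of this type, and follows directly from Strassen (1965).
The matrix variable in our formulation is in the spirit of the product variables of Lov\'asz and Schrijver (1991) and the scheduling relaxations of Skutella (2001).

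Yannakakis (1991) related the size of formulations to factorizations of slack matrices.
Gouveia et al.\ (2013) and Fiorini et al.\ (2015) extended the relation to semidefinite formulations.
Our lower bound uses a theorem of Lee et al.\ (2015), which builds on Grigoriev (2001).
Kothari and Lin (2026) recently strengthened bounds of that type.
By Theorem~\ref{thm:upper}, such improvements can affect only the constant in our exponent.

\section{Semidefinite Formulation of the Bicriteria Traffic Assignment Problem}
\label{sec:upper}

\subsection{Notation}

Consider a network $H$ with one OD pair.
A \emph{flow} is a nonnegative arc vector that is conserved at all nodes other than the origin and the destination.
Its \emph{value} is the net outflow of the origin.
For a set $J$ of arcs, let $x(J):=\sum_{a\in J}x_a$.
The set $J$ is an \emph{antichain} if no path contains two of its arcs.
The network is \emph{series-parallel} if it is a single arc, or the series or parallel composition of two series-parallel networks.

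An \emph{assignment} of a finite measure $\nu$ is a family of nonnegative measures $\mu_r$, one for each path, with $\sum_r\mu_r=\nu$.
Its \emph{arc moments} are
\[
x_a := \sum_{r\ni a}\mu_r(\R),\qquad y_a := \sum_{r\ni a}\int w\diff\mu_r(w).
\]
Let $\cK(H,G)$ be the set of arc moments $(x,y)$ of assignments of $G$, and write $\cK^\pi$ for this set in the case of OD pair $\pi$ of the given network.
These sets do not depend on tolls or travel times.

\begin{lemma}
\label{lem:moments}
A point $(x,\zeta)$ is in $\cE$ if and only if there are $(x^\pi,y^\pi)\in\cK^\pi$, $\pi\in\Pi$, such that $x\ge\sum_\pi D^\pi x^\pi$ and $\zeta\ge\sum_\pi D^\pi s^\top y^\pi$.
\end{lemma}

\subsection{Series-Parallel Networks}

The users who cross an antichain are all distinct, so their total weight is at least that of the same number of users with the lowest weights.
On a series-parallel network this is essentially the only restriction.

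\begin{theorem}
\label{thm:antichain}
Let $H$ be series-parallel, and let $G$ be any distribution with bounded support in $\R_+$.
Then $(x,y)\in\cK(H,G)$ if and only if
\begin{align}
& x\text{ is a flow of value }1,\quad y\text{ is a flow of value }\varphi_G(1),\quad y\le\overline w\,x, \label{eq:flows}\\
& y(J)\ \ge\ \varphi_G\big(x(J)\big)\quad\text{for every antichain }J. \label{eq:antichain}
\end{align}
\end{theorem}

\begin{example}
Take four parallel arcs and weights uniform on $[0,1]$, so that $\varphi_G(p)=p^2/2$.
Let $x=(1,1,1,1)/4$ and $y=(1,1,7,7)/32$.
Condition \eqref{eq:flows} holds, and each pair $(x_a,y_a)$ is attainable by itself.
However, arcs $1$ and $2$ both require the lowest quarter of the users, and \eqref{eq:antichain} fails for $J=\{1,2\}$.
\hfill$\square$
\end{example}

There can be exponentially many antichains.
Next we show that, for uniform weights, one matrix inequality replaces all of them.
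The new variable $P_{ab}$ stands for the probability that, of two independently drawn users, the first takes arc $a$, the second takes arc $b$, and the first has the larger weight.

\begin{lemma}
\label{lem:uniform}
Let $H$ be series-parallel with $m$ arcs, and let $G$ be uniform on $[0,1]$.
Then $(x,y)\in\cK(H,G)$ if and only if \eqref{eq:flows} holds and there is a matrix $P\in\R^{m\times m}$ such that
\begin{equation}
\label{eq:sdp}
\text{row $a$ of $P$ is a flow of value $y_a$ for every arc $a$},
\qquad
\begin{pmatrix}1&x^\top\\ x&P+P^\top\end{pmatrix}\succeq0 .
\end{equation}
\end{lemma}

We say that a distribution has \emph{degree $\delta$}, where $\delta\ge1$, if its quantile function is a polynomial of degree at most $\delta$.
The distributions of degree $1$ are the uniform distributions and the point masses.
Their finite mixtures are the histograms with atoms and gaps.

\begin{lemma}
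\label{lem:polynomial}
If $H$ is series-parallel with $m$ arcs and $G$ has degree $\delta$, then $\cK(H,G)$ is an affine image of a set defined by a linear matrix inequality of order $(m+1)^{O(\delta)}$.
\end{lemma}

\subsection{General Networks}

An \emph{expansion} for OD pair $\pi$ is a series-parallel network in which each arc is either blank or labeled with an arc of $\cA$.
We require that the labels along each of its paths spell a walk from the origin to the destination of $\pi$, and that every $r\in\cR^\pi$ is spelled by some path.

\begin{lemma}
\label{lem:expansion}
Every OD pair has an expansion with at most $\hat m$ arcs, where
\begin{enumerate}
\item[(1)] $\hat m=m$ if the network is series-parallel with that origin and destination;
\item[(2)] $\hat m=m\,n^{O(1)}$ if the treewidth of the network is bounded by a constant;
\item[(3)] $\hat m=m\,(2n)^{\lceil\log_2n\rceil}$ for every network.
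\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:upper}
Suppose that each $G^\pi$ is a mixture of at most $K$ distributions of degree $\delta$, and let $\hat m$ be as in Lemma~\ref{lem:expansion}.
Then the BiTAP has a semidefinite formulation of size $K|\Pi|(\hat m+1)^{O(\delta)}$.
For $\delta=1$, the size is $O(K|\Pi|\hat m^2)$.
The tolls appear in only one linear inequality of the formulation.
\end{theorem}

Some restriction on the distributions is unavoidable here.
For two parallel arcs with tolls $1$ and $0$, the epigraph of $\varphi_G$ is a slice of $\cE$.
Hence a semidefinite formulation of any size requires $\varphi_G$ to be semialgebraic.

\section{Lower Bounds on the Size of Formulations}
\label{sec:lower}

\subsection{Preliminary Results}

The \emph{psd rank} of a nonnegative matrix $(M_{ij})$ is the least $N$ for which there are positive semidefinite matrices $A_i,B_j$ of order $N$ with $M_{ij}=\operatorname{tr}(A_iB_j)$.
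The first lemma adapts the usual factorization argument to the sets $C_j$ of Definition~\ref{def:formulation}.

\begin{lemma}
\label{lem:factor}
Suppose that there is a formulation of size $N$.
Let $h_\beta$ be finitely many affine functions that are nonnegative on $\cE$ and vanish at a common point $e_0\in\cE$.
Then, for any finitely many points $e_d\in\cE$, the matrix $(h_\beta(e_d))$ has psd rank at most $2N$.
\end{lemma}

Let $[B]:=\{1,\dots,B\}$.
For odd $k$, the quadratic function
\[
f(u_1,\dots,u_k) := k^{-2}\big[(u_1+\dots+u_k-k/2)^2-1/4\big]
\]
is nonnegative on $\{0,1\}^k$.
We quote the following result, which is Theorem 3.8 of Lee et al.\ (2015) applied to the pseudo-density in their Theorem 5.3.

\begin{lemma}[Lee, Raghavendra, and Steurer]
\label{lem:lrs}
There is a constant $c>0$ such that the following holds for all odd $k\ge3$ and all $B\ge2k$.
The matrix with entries $f(\beta_{d_1},\dots,\beta_{d_k})$, indexed by $\beta\in\{0,1\}^B$ and $1\le d_1<\dots<d_k\le B$, has psd rank at least
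\[
c\,k^{-6}\left(\frac{cB}{k^{13/2}\log B}\right)^{k/4}.
\]
\end{lemma}

\subsection{Formulations for a Given Distribution}

The next lemma provides a network in which $B^k$ separate groups of users can each be moved to another path at no cost.
Moreover, the arc flows record the identity of the group in enough detail to evaluate any sum of functions of two of its $k$ indices.

\begin{lemma}
\label{lem:network}
Suppose that the support of $G$ contains an interval of positive length.
Let $k\ge2$ and $B=2^k$.
There is a planar acyclic network with one OD pair, $O(k^52^{6k})$ arcs, and positive constant times and tolls, that is the parallel composition of networks $H^+$ and $H^-$ with the following properties.
For each $d\in[B]^k$ there are a path $r_d$ in $H^-$ and an interval $I_d$ with $G(I_d)>0$, such that:
\begin{enumerate}
\item[(1)] For every $w\in[\underline w,\overline w]$, some least-cost path lies in $H^+$.
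\item[(2)] A path $r$ of $H^-$ is a least-cost path of the whole network for $w\in[\underline w,\overline w]$ if and only if $r=r_d$ and $w\in I_d$ for some $d$.
\item[(3)] For any functions $g_{ij}:[B]^2\to\R$, $1\le i<j\le k$, there is an arc vector $\tau$ supported on $H^-$ such that $\tau(r_d)=\sum_{i<j}g_{ij}(d_i,d_j)$ for all $d$.
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:lower}
Let $G$ be any distribution whose support is bounded in $\R_+$ and contains an interval of positive length.
For every sufficiently large $n$, there is a planar acyclic network with at most $n$ nodes and at most $n$ arcs, fixed tolls, and one OD pair with distribution $G$, for which every formulation has size at least $n^{(\log_2n)/200}$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give a dichotomy for each fixed histogram distribution.
If it consists only of atoms, then polynomial size suffices.
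Otherwise, the worst-case size over networks with at most $n$ nodes and arcs is $n^{\Theta(\log n)}$.
The same networks also give a conditional bound for algorithms that use no formulation at all.

\begin{corollary}
\label{cor:eth}
Under the Exponential Time Hypothesis, no algorithm decides whether a specified arc carries flow in an equilibrium in time $L^{o(\log L)}$, where $L$ is the input length.
This holds for planar networks with one OD pair, constant travel times, and weights uniform on $[0,1]$.
\end{corollary}

\subsection{Formulations for All Distributions at Once}

Problem \eqref{eq:path} has a feature that the formulation of Theorem~\ref{thm:upper} lacks: to change the distribution, one only substitutes another function $\varphi_G$.
Next we show that this feature forces exponential size.
Consider one OD pair with unit demand and fixed tolls, and write $\cE_G$ and $\phi_G$ to show the dependence on $G$.
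Let $\mathcal G$ be the set of distributions on $[0,1]$ with a positive continuous density and mean $1/2$.

\begin{definition}
\label{def:free}
A \emph{distribution-free formulation with $N$ terms} is a convex set $Z$ of vectors $z=(x,\zeta,u,\ell)\in\R^{\cA}\times\R\times[0,1]^N\times\R^N$ such that, for every $G\in\mathcal G$, the set $\cE_G$ is the projection onto $(x,\zeta)$ of
\[
Z_G := \big\{z\in Z \;:\; \ell_j\ge\varphi_G(u_j)\ \text{ for } j=1,\dots,N\big\}.
\]
\end{definition}

The set $Z$ is arbitrary, so it may be described with any number of further variables and convex constraints.
Since $\varphi_G(1)=1/2$ is a constant, \eqref{eq:path} is a distribution-free formulation with $R-1$ terms when there are $R$ paths.

\begin{theorem}
\label{thm:free}
For the network of Example~\ref{ex:binary}, every distribution-free formulation has at least $R-1=2^k-2$ terms.
\end{theorem}

\section{Conclusion}

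Exact convex formulations of the BiTAP do not need path variables.
For histogram distributions, arc variables and semidefinite constraints give polynomial size on networks of bounded treewidth and size $n^{O(\log n)}$ in general, and the latter order cannot be improved even for planar networks.
The saving comes from the algebraic form of the distribution, since without it the path formulation is already optimal on Example~\ref{ex:binary}.

These results concern exact descriptions in the worst case.
We have not tested the semidefinite formulation numerically, and we do not claim that it is faster than path generation on large road networks.
We leave open the constant in the exponent, and whether second-order cone constraints suffice for quasi-polynomial size.
We also leave open whether each distribution outside the scope of Theorem~\ref{thm:upper} has a tailored formulation of that size in the sense of Definition~\ref{def:formulation}.

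\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Aguirre JM, Kleywegt AJ, Monteiro RDC (2026) Bicriteria traffic assignment. arXiv:2611.32682.
\item Beckmann M, McGuire CB, Winsten CB (1956) \emph{Studies in the Economics of Transportation} (Yale University Press).
\item Bodlaender HL (1989) NC-algorithms for graphs with small treewidth. \emph{Graph-Theoretic Concepts in Computer Science}, LNCS 344, 1--10.
\item Border KC (1991) Implementation of reduced form auctions: A geometric approach. \emph{Econometrica} 59:1175--1187.
\item Carstensen PJ (1983) \emph{The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}. PhD thesis, University of Michigan.
\item Dafermos SC (1972) The traffic assignment problem for multiclass-user transportation networks. \emph{Transportation Sci.} 6:73--87.
\item Dial RB (1996) Bicriterion traffic assignment: Basic theory and elementary algorithms. \emph{Transportation Sci.} 30:93--111.
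\item Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM} 62(2).
\item Gajjar K, Radhakrishnan J (2019) Parametric shortest paths in planar graphs. \emph{Proc. FOCS}. arXiv:1811.05115.
\item Gouveia J, Parrilo PA, Thomas RR (2013) Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38:248--264.
\item Grigoriev D (2001) Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity} 10:139--154.
\item Gusfield D (1980) \emph{Sensitivity Analysis for Combinatorial Optimization}. PhD thesis, University of California, Berkeley.
\item Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63:512--530.
\item Kleiner A, Moldovanu B, Strack P (2021) Extreme points and majorization: Economic applications. \emph{Econometrica} 89:1557--1593.
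\item Kothari PK, Lin AD (2026) Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.
\item Lee JR, Raghavendra P, Steurer D (2015) Lower bounds on the size of semidefinite programming relaxations. \emph{Proc. STOC}. arXiv:1411.6317.
\item Leurent F (1993) Cost versus time equilibrium over a network. \emph{Eur. J. Oper. Res.} 71:205--221.
\item Lov\'asz L, Schrijver A (1991) Cones of matrices and set-functions and 0--1 optimization. \emph{SIAM J. Optim.} 1:166--190.
\item Marcotte P (1999) Reformulations of a bicriterion equilibrium model. \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods} (Kluwer).
\item Marcotte P, Zhu DL (1997) Equilibria with infinitely many differentiated classes of customers. \emph{Complementarity and Variational Problems: State of the Art} (SIAM).
\item Mulmuley K, Shah P (2001) A lower bound for the shortest path problem. \emph{J. Comput. System Sci.} 63:253--267.
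\item Queyranne M (1993) Structure of a simple scheduling polyhedron. \emph{Math. Programming} 58:263--285.
\item Rockafellar RT (1970) \emph{Convex Analysis} (Princeton University Press).
\item Rothvoss T (2017) The matching polytope has exponential extension complexity. \emph{J. ACM} 64(6).
\item Savitch WJ (1970) Relationships between nondeterministic and deterministic tape complexities. \emph{J. Comput. System Sci.} 4:177--192.
\item Skutella M (2001) Convex quadratic and semidefinite programming relaxations in scheduling. \emph{J. ACM} 48:206--242.
\item Strassen V (1965) The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36:423--439.
\item Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43:441--466.
\end{list}}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
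\begin{center}\Large\bfseries Electronic Companion\end{center}

\section{Proofs for Results in Section~\ref{sec:upper}}

We use two elementary facts.
First, a measure $\mu$ with $0\le\mu\le G$ and mass $p$ has first moment at least $\varphi_G(p)$, with equality if $\mu$ is the lowest fraction $p$ of $G$.
Second, for all $p\in[0,1]$ and $c\in\R$,
\begin{equation}
\label{eq:conjugate}
cp-\varphi_G(p) \;=\; \int_0^p\big(c-G^{-1}(u)\big)\diff u \;\le\; \int(c-w)_+\diff G(w).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Consider one OD pair and an assignment with path fractions $q_r=\mu_r(\R)$.
Summation by parts and the first fact give
\[
s^\top y \;=\; \sum_r(S_r-S_{r+1})\int w\diff(\mu_1+\dots+\mu_r)
\;\ge\; \sum_r(S_r-S_{r+1})\,\varphi_G(q_1+\dots+q_r).
\]
For any $q$, equality holds if paths $1,2,\dots$ are filled with users in order of increasing weight.
Multiply by $D^\pi$ and sum over $\pi$.
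\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:antichain}]
The arc moments of an assignment clearly satisfy \eqref{eq:flows}.
If $J$ is an antichain, then the sum of $\mu_r$ over the paths that meet $J$ is at most $G$, and has mass $x(J)$ and first moment $y(J)$.
This gives \eqref{eq:antichain}.

For the converse, we use the following form of the theorem of Strassen (1965).
Let $\nu'$ and $\nu$ be finite measures on $\R$ with bounded support, equal mass, and equal first moment.
If $\int(c-w)_+\diff\nu'\le\int(c-w)_+\diff\nu$ for all $c$, then there is a Markov kernel that carries $\nu'$ to $\nu$ and sends each point $w$ to a distribution with mean $w$.

Let $x$ and $y$ be flows of any values $X$ and $Y$ on a series-parallel network, with $y\le\overline wx$.
Let
\[
U(c) := \max\big\{c\,x(J)-y(J) \;:\; J\text{ is an antichain, possibly empty}\big\}.
\]
In a series composition, an antichain lies within one component, so $U=\max\{U_1,U_2\}$.
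In a parallel composition, $U=U_1+U_2$.
By induction, $U$ is convex and piecewise linear, $U(c)=0$ for $c\le0$, and $U(c)=cX-Y$ for $c\ge\overline w$.

\emph{Claim.}
Let $\nu$ be a finite measure with bounded support, mass $X$, and first moment $Y$, such that $U(c)\le\int(c-w)_+\diff\nu$ for all $c$.
Then $\nu$ has an assignment with arc moments $(x,y)$.

We prove the claim by induction on the network.
It is immediate for a single arc.

\textbf{Case 1}: Series composition.
The measure $\nu$ satisfies the hypothesis for both components.
Write the resulting assignments as $\xi^1_r\nu$ and $\xi^2_{r'}\nu$, with densities that sum to one in each component.
Assign $\xi^1_r\xi^2_{r'}\nu$ to the concatenation of $r$ and $r'$.
This preserves the arc moments in both components.

\textbf{Case 2}: Parallel composition.
Let $X_i$ and $Y_i$ be the flow values in component $i$.
The second derivative of $U_i$ is a finitely supported measure $\nu_i$ with $U_i(c)=\int(c-w)_+\diff\nu_i$.
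It has mass $X_i$ and first moment $Y_i$.
Since $U=U_1+U_2$, Strassen's theorem gives a kernel that carries $\nu_1+\nu_2$ to $\nu$.
Let $\tilde\nu_i$ be the image of $\nu_i$ under the kernel.
Then $\tilde\nu_1+\tilde\nu_2=\nu$, and $\tilde\nu_i$ has mass $X_i$ and first moment $Y_i$.
By Jensen's inequality, $U_i(c)\le\int(c-w)_+\diff\tilde\nu_i$.
Assigning $\tilde\nu_i$ within component $i$ completes the induction.

Now suppose that \eqref{eq:flows} and \eqref{eq:antichain} hold.
The flow $x$ decomposes into paths, so $x(J)\in[0,1]$ for every antichain $J$.
By \eqref{eq:antichain} and \eqref{eq:conjugate}, the claim applies with $\nu=G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Given an assignment, let $\xi_a$ be the density of $\sum_{r\ni a}\mu_r$.
Then $\xi(w)$ is a flow of value $1$ for almost every $w$.
Let
\[
P_{ab} := \int_0^1\xi_a(w)\int_0^w\xi_b(w')\diff w'\diff w .
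\]
The vector $\int_0^w\xi(w')\diff w'$ is a flow of value $w$.
Hence row $a$ of $P$ is a flow of value $\int_0^1w\,\xi_a(w)\diff w=y_a$.
Also, $P+P^\top=xx^\top$.
Thus \eqref{eq:sdp} holds.

Conversely, \eqref{eq:sdp} implies that $P+P^\top\succeq xx^\top$.
Let $J$ be an antichain.
Row $a$ of $P$ decomposes into paths, so $\sum_{b\in J}P_{ab}\le y_a$.
Therefore
\[
x(J)^2 \;\le\; 2\sum_{a\in J}\sum_{b\in J}P_{ab} \;\le\; 2\,y(J).
\]
This is \eqref{eq:antichain}, and Theorem~\ref{thm:antichain} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:polynomial}]
Write $\varphi$ for the polynomial $\varphi_G$.
Introduce an indeterminate $u$, an indeterminate $e_a$ for each arc, and an indeterminate $\vartheta_i$ for each intermediate node.
Set $\vartheta=0$ at the origin and $\vartheta=1$ at the destination.
The \emph{generators} are the affine polynomials
\[
1,\qquad u,\qquad 1-u,\qquad e_a,\qquad \vartheta_j-\vartheta_i-e_a \qquad\text{for the arcs }a=(i,j).
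\]
Call an affine polynomial \emph{admissible} if it is a nonnegative combination of generators.
Let $\mathcal C$ be the convex cone generated by the polynomials of degree at most $\delta+2$ that are a product of generators times a square.
With one Gram matrix for each product of generators, membership in $\mathcal C$ is expressed by a matrix inequality of order $(m+1)^{O(\delta)}$.
The coefficients of
\[
F := y^\top e-\varphi(u)-\varphi'(u)\,(x^\top e-u)
\]
are affine in $(x,y)$.
It therefore suffices to show that $(x,y)\in\cK(H,G)$ if and only if \eqref{eq:flows} holds and $F\in\mathcal C$.

Suppose that these conditions hold, and let $J$ be an antichain.
Let $e$ be the indicator vector of $J$ and let $u=x(J)$.
For an intermediate node $i$, let $\vartheta_i=1$ if some path from the origin to $i$ meets $J$, and let $\vartheta_i=0$ otherwise.
All generators are nonnegative at this point, so $0\le F=y(J)-\varphi(x(J))$.
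Theorem~\ref{thm:antichain} gives $(x,y)\in\cK(H,G)$.

Conversely, consider an assignment, and let $\xi(p)$ be the flow of value $1$ taken by the users with weight $\varphi'(p)$.
Then $x=\int_0^1\xi(p)\diff p$ and $y=\int_0^1\varphi'(p)\xi(p)\diff p$.
Let $Y(p):=\xi(p)^\top e$ and $A(p):=\int_0^pY(p')\diff p'$.
Both $Y(p)$ and $1-Y(p)=\sum_{a=(i,j)}\xi_a(p)(\vartheta_j-\vartheta_i-e_a)$ are admissible.
Hence so are $A(p)$ and $p-A(p)$.
Since $A(1)=x^\top e$ and $\varphi(A(1))=\int_0^1\varphi'(A(p))Y(p)\diff p$, Taylor's formula gives
\begin{align*}
F \;=\;{}& \int_0^1\!\!\int_0^1Y(p)\,\big[p-A(p)\big]\,\varphi''\big(\theta p+(1-\theta)A(p)\big)\diff\theta\diff p\\
&+\int_0^1(1-\theta)\,\big[A(1)-u\big]^2\,\varphi''\big(\theta A(1)+(1-\theta)u\big)\diff\theta .
\end{align*}
The polynomial $\varphi''$ is nonnegative on $[0,1]$.
By the Markov--Luk\'acs theorem, $\varphi''(v)=\sigma_0(v)+v(1-v)\sigma_1(v)$, where $\sigma_0$ and $\sigma_1$ are sums of squares and both summands have degree at most $\delta$.
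For each argument $v$ of $\varphi''$ above, both $v$ and $1-v$ are admissible.
Thus both integrands lie in $\mathcal C$.
A finite-dimensional convex set contains the mean of every integrable random vector with values in it, so $F\in\mathcal C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
In case (1), the network is its own expansion.

For (3), let $W_0(i,j)$ be the parallel composition of the arcs from $i$ to $j$ if $i\ne j$, and let $W_0(i,i)$ be one blank arc.
Let $W_{l+1}(i,j)$ be the parallel composition, over all nodes $i'$, of a copy of $W_l(i,i')$ in series with a copy of $W_l(i',j)$.
Terms with an empty factor are omitted.
The paths of $W_l(i,j)$ spell exactly the walks from $i$ to $j$ with at most $2^l$ arcs, and $W_l(i,j)$ has at most $m(2n)^l$ arcs.
Take $l=\lceil\log_2n\rceil$.

For (2), a graph of treewidth $k$ has a rooted binary tree decomposition of depth $O(\log n)$ whose bags have at most $3k+3$ nodes (Bodlaender 1989).
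Add the origin and the destination to every bag, so that bags have at most $b:=3k+5$ nodes.
Working upward from the leaves, for each bag $X$ and all $i,j\in X$ we construct an expansion for the simple paths from $i$ to $j$ that stay in the union of the bags at or below $X$.
Cut such a path at its visits to $X$.
This gives fewer than $b$ pieces.
Each piece is a single arc, or it lies at or below one child of $X$ and has both ends in that child.
We can therefore apply the recursion above to the node set $X$ for $\lceil\log_2b\rceil$ steps, after adding the expansions of the children in parallel to $W_0(i,j)$.
Each level of the tree multiplies the size bound by a factor that depends only on $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $H^\pi$ be an expansion for $\pi$, and let $\Lambda^\pi$ be the linear map that adds up coordinates with the same label.
Every path is spelled in $H^\pi$, every walk contains a path with the same ends, and weights are nonnegative.
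Thus
\[
\cK^\pi \;\subset\; \big\{(\Lambda^\pi x,\Lambda^\pi y):(x,y)\in\cK(H^\pi,G^\pi)\big\} \;\subset\; \cK^\pi+\R_+^{2m},
\]
and the middle set can replace $\cK^\pi$ in Lemma~\ref{lem:moments}.

If $G=\sum_i\gamma_iG_i$ with $\gamma_i>0$, then $\cK(H,G)=\sum_i\gamma_i\cK(H,G_i)$.
Indeed, assignments of the $G_i$ can be mixed, and an assignment $(\xi_rG)$ of $G$ is the mixture of the assignments $(\xi_rG_i)$.
Write $G^\pi=\sum_i\gamma^\pi_iG^\pi_i$.
Then $\cE$ is the set of $(x,\zeta)$ for which
\[
x\ge\sum_{\pi,i}D^\pi\gamma^\pi_i\,\Lambda^\pi x^{\pi i},
\qquad
\zeta\ge\sum_{\pi,i}D^\pi\gamma^\pi_i\,s^\top\Lambda^\pi y^{\pi i},
\qquad
(x^{\pi i},y^{\pi i})\in\cK(H^\pi,G^\pi_i)
\]
has a solution.
Lemma~\ref{lem:polynomial} gives the general bound.
If $G^\pi_i$ is uniform on $[\alpha,\alpha']$ with $\alpha\le\alpha'$, then $\cK(H^\pi,G^\pi_i)$ is the image of the set in Lemma~\ref{lem:uniform} under $(x,y)\mapsto(x,\alpha x+(\alpha'-\alpha)y)$.
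That set is described by $O(\hat m^2)$ linear constraints and one matrix inequality of order at most $\hat m+1$.
\end{proof}

\section{Proofs for Results in Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Theorem numbers in this proof refer to Rockafellar (1970).
Let $C_0$ be the positive semidefinite cone, and regard each $h_\beta$ as an affine function of $z$.
Choose preimages $z_0,z_d\in Z$ of $e_0,e_d$, and a point $\bar z$ in the relative interior of $Z$.
Let $F_j$ be the face of $C_j$ that contains $\lambda_j(\bar z)$ in its relative interior (Theorem 18.2).
Then $\lambda_j(Z)\subset F_j$ (Theorems 6.6 and 18.1), so $Z=\bigcap_j\lambda_j^{-1}(F_j)$.
In this representation, $\bar z$ satisfies the relative interior conditions of Theorems 23.8 and 23.9.
Since $z_0$ minimizes $h_\beta$ on $Z$ with value $0$, those theorems give
\[
h_\beta(z_d) \;=\; \sum_{j=0}^{N_2}\big\langle g_{\beta j},\,\lambda_j(z_d)-\lambda_j(z_0)\big\rangle,
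\]
where $-g_{\beta j}$ is in the normal cone to $F_j$ at $\lambda_j(z_0)$.

The face $F_0$ has the form $\{VXV^\top:X\succeq0\}$, with $X$ of order at most $N_1$.
Because it is a cone, $\langle g_{\beta0},\lambda_0(z_0)\rangle=0$ and $V^\top g_{\beta0}V\succeq0$.
Thus the term $j=0$ has psd rank at most $N_1$.

For $j\ge1$, project $g_{\beta j}$ onto the linear space parallel to $F_j$, which leaves the term unchanged.
Within that space of dimension at most two, the normal cone is closed and contains no line.
It is therefore generated by at most two vectors, which do not depend on $\beta$.
Hence term $j$ is a sum of at most two nonnegative matrices of rank one.
Psd rank is subadditive, so the total is at most $N_1+2N_2\le2N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
Suppose that the support of $G$ contains $[w_0,w_0+\rho_0]$ with $\rho_0>0$.
Let $\rho_j:=\rho_0(5B)^{-j}$ and $M:=kB$.
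For the empty word, let $c_\emptyset:=w_0$ and $I_\emptyset:=[\underline w,\overline w]$.
For $d\in[B]^j$ with $1\le j\le k$, let
\[
c_d := w_0+\sum_{i=1}^j\rho_id_i,\qquad I_d := [\,c_d-\rho_j/4,\ c_d+\rho_j/4\,].
\]
The intervals $I_{(d,b)}$, $b\in[B]$, are disjoint and contained in $I_d$.
They also lie in $[w_0,w_0+\rho_0]$, so they have positive probability.

Define sequences by $\omega^\emptyset:=(0)$ and $\omega^{(d,b)}:=(\omega^d,\ \operatorname{rev}(\omega^d)+b)$.
Here $\operatorname{rev}$ reverses a sequence, and a number is added to a sequence entrywise.
For $d\in[B]^j$, the sequence $\omega^d$ has length $2^j$ and entries in $\{0,\dots,jB\}$.
Its first entry is $0$, and its entry in position $2^i$ is $d_i$ for $1\le i\le j$.

\paragraph{Step 1: Functions minimized by the sequences $\omega^d$.}
For $0\le j<k$, we construct a function of $\omega\in\{0,\dots,M\}^{2^j}$ and $w$ of the form
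\begin{equation}
\label{eq:form}
E_j(\omega,w)=\sum_l\kappa_l(\omega_{l+1}-\omega_l)^2+\sum_l\theta_l(\omega_l,w),
\qquad \kappa_l>0,\quad\theta_l\text{ affine in }w,
\end{equation}
with the following property.
If $d\in[B]^j$ and $w\in I_d$, then the minimizers of $E_j(\cdot,w)$ are exactly the translates $\omega^d+\alpha$ that lie in its domain.

Take $E_0:=0$.
For $j\ge1$, write $\omega=(\omega',\operatorname{rev}(\omega''))$ with halves of length $L=2^{j-1}$, and let
\begin{align*}
E_j(\omega,w) &:= E_{j-1}(\omega',w)+E_{j-1}(\omega'',w)+\varepsilon_j\Gamma_j(\omega,w),\\
\Gamma_j(\omega,w) &:= \rho_j(\omega''_L-\omega'_L)^2-2(w-w_0)(\omega''_1-\omega'_1)
+\sum_{i=1}^{j-1}\rho_i\big[(\omega''_{2^i})^2-(\omega''_1)^2-(\omega'_{2^i})^2+(\omega'_1)^2\big].
\end{align*}
The entries $\omega'_L$ and $\omega''_L$ are adjacent in $\omega$, so $E_j$ has the form \eqref{eq:form} for any $\varepsilon_j>0$.

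Let $d\in[B]^{j-1}$ and $w\in I_d$.
The sum of the first two terms of $E_j$ is minimized exactly by the pairs $\omega'=\omega^d+\alpha$, $\omega''=\omega^d+\alpha+b$ in the domain, with integers $\alpha$ and $b$.
By finiteness and compactness, all other pairs exceed the minimum by a positive margin that is uniform in $d$ and $w$.
Thus, for small $\varepsilon_j$, only pairs of this form can minimize $E_j$.
On such a pair, the $i$th bracket in $\Gamma_j$ equals $2bd_i$, so $\Gamma_j$ equals
\begin{equation}
\label{eq:square}
\rho_jb^2-2b(w-c_d) \;=\; \rho_j^{-1}\big[(w-c_d-b\rho_j)^2-(w-c_d)^2\big].
\end{equation}
This does not depend on $\alpha$.
If $w\in I_{(d,d_j)}$, then its only integer minimizer is $b=d_j$, which is feasible with $\alpha=0$.
This proves the property for $E_j$.

\paragraph{Step 2: Stages.}
Let $\mathcal B:=\{\frac12,1,\frac32,\dots,B+\frac12\}$.
For $1\le j\le k$, $b\in\mathcal B$, and $\omega\in\{0,\dots,M\}^{2^{j-1}}$ with $\omega_1=0$, let
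\[
F_{jb}(\omega,w) := E_{j-1}(\omega,w)+\varepsilon\Big[\rho_jb^2-2b(w-w_0)+2b\sum_{i=1}^{j-1}\rho_i\,\omega_{2^i}\Big].
\]
This function also has the form \eqref{eq:form}.
Choose $\varepsilon>0$ so small that $\omega^d$ is its unique minimizer for all $j$, $b$, $d\in[B]^{j-1}$, and $w\in I_d$.
At $\omega=\omega^d$ the bracket equals \eqref{eq:square}.

Let $f_j^+(w)$ be the minimum of $F_{jb}(\omega,w)$ over $\omega$ and $b\in\mathcal B$, and let $f_j^-(w)$ be the minimum over $\omega$ and $b\in[B]$.
Then $f_j^-\ge f_j^+$.
Let $d\in[B]^{j-1}$ and $w\in I_d$.
By \eqref{eq:square}, $f_j^-(w)=f_j^+(w)$ if and only if some integer is a nearest point of $\mathcal B$ to $(w-c_d)/\rho_j$.
This means that $w\in I_{(d,d_j)}$ for some $d_j\in[B]$, and then $(\omega^d,d_j)$ is the only minimizer that attains $f_j^-(w)$.
By induction on $j$, for $w\in I_\emptyset$,
\begin{equation}
\label{eq:tie}
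\sum_{j=1}^kf_j^-(w)=\sum_{j=1}^kf_j^+(w)
\quad\Longleftrightarrow\quad
w\in I_d\text{ for some }d\in[B]^k .
\end{equation}

\paragraph{Step 3: The network.}
We represent each $F_{jb}$ by a planar \emph{block}.
Let $L=2^{j-1}$.
Place nodes at the point $(1,0)$, at the points $(l,v)$ for $2\le l\le L$ and $v\in\{0,\dots,M\}$, and at the point $(L+1,0)$.
Join every node in each column to every node in the next column by a straight segment directed to the right, and put a further node at every crossing.
The \emph{width} of an arc is its horizontal extent.
An arc between columns $l$ and $l+1$ costs $\kappa_l\cdot\text{width}\cdot\text{slope}^2$, where $\kappa_L:=0$.
In addition, each arc that leaves $(l,v)$ costs $\theta_l(v,w)$.

By strict convexity of the square, the straight segment is the only cheapest connection between two nodes in consecutive columns.
The path that joins the nodes $(l,\omega_l)$ by straight segments costs $F_{jb}(\omega,w)$.
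Hence the least-cost paths of the block correspond exactly to the minimizers of $F_{jb}(\cdot,w)$.

Stage $j$ of $H^+$ is the parallel composition of the blocks for $b\in\mathcal B$.
Stage $j$ of $H^-$ is the parallel composition of separate copies of the blocks for $b\in[B]$.
Each of $H^+$ and $H^-$ is the series composition of its $k$ stages.
Every block has both terminals on its outer face, so the whole network is planar.
It is acyclic, and it has $O(kB\cdot2^kM^4)=O(k^52^{6k})$ arcs.
All its paths have the same total width.
We may therefore add a large multiple of $(1+w)\cdot\text{width}$ to each arc cost without changing any comparison between paths.
Each arc cost then has the form $t_a+ws_a$ with $t_a,s_a>0$.

For $d\in[B]^k$, let $r_d$ be the path of $H^-$ that in stage $j$ uses block $d_j$ and the sequence $\omega^{(d_1,\dots,d_{j-1})}$.
Properties (1) and (2) follow from Step 2 and \eqref{eq:tie}.
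In stage $j$, the path $r_d$ visits the node $(2^i,d_i)$ of block $d_j$ for each $1\le i<j$.
For $v,b\in[B]$, let $\tau$ equal $g_{ij}(v,b)$ on the arcs that leave the node $(2^i,v)$ of block $b$ in stage $j$ of $H^-$, and let $\tau$ vanish on all other arcs.
This gives property (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k$ be the largest odd integer with $2^{7k}\le n$, and take the network of Lemma~\ref{lem:network} with unit demand.
For large $n$, it has at most $n$ nodes and at most $n$ arcs.
Let $t$ be its vector of times, let $C(w):=\min_r(T_r+wS_r)$, and let $V:=\int C\diff G$.

Since $f$ is quadratic, property (3) gives, for each $\beta\in\{0,1\}^B$, a vector $\tau^\beta$ supported on $H^-$ with
\[
\tau^\beta(r_d) \;=\; f(\beta_{d_1},\dots,\beta_{d_k}) \;\ge\; 0\qquad\text{for all }d\in[B]^k .
\]
Replace $t$ by $t+\eta\tau^\beta$ with $\eta>0$.
The paths of $H^+$ keep their costs, and by property (1) they attain $C$.
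No path $r_d$ becomes cheaper.
By property (2), the original cost of any other path of $H^-$ is strictly above $C$ on the compact interval $[\underline w,\overline w]$.
Thus, for small $\eta$ and all $\beta$, the new times are positive and the least cost is still $C(w)$.
For an assignment with arc moments $(x,y)$, the total cost of the users is $(t+\eta\tau^\beta)^\top x+s^\top y\ge V$.
By Lemma~\ref{lem:moments}, the affine function
\[
h_\beta(x,\zeta) := (t+\eta\tau^\beta)^\top x+\zeta-V
\]
is nonnegative on $\cE$.

Assign every user to a least-cost path in $H^+$, and let $e_0=(x,s^\top y)\in\cE$ be the resulting point.
Let $e_d\in\cE$ be the point obtained by moving the users with weight in $I_d$ to $r_d$.
By property (2),
\[
h_\beta(e_0)=0,\qquad h_\beta(e_d)=\eta\,G(I_d)\,f(\beta_{d_1},\dots,\beta_{d_k}).
\]
Scaling columns by positive numbers does not change psd rank, and deleting columns does not increase it.
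By Lemmas~\ref{lem:factor} and~\ref{lem:lrs} with $B=2^k$, the size $N$ of any formulation satisfies
\[
2N \;\ge\; 2^{(1-o(1))k^2/4} \;=\; n^{(1-o(1))(\log_2n)/196}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eth}]
Take a 3-CNF formula with at most $k\lfloor k/3\rfloor$ clauses.
Split the clauses into $k$ groups, each involving at most $k$ variables, and let $d_j\in[2^k]$ encode a truth assignment for the variables of group $j$.
Let $g_{ij}(d_i,d_j)$ be $0$ if the two truth assignments satisfy their groups and agree with each other, and $1$ otherwise.
By property (3) of Lemma~\ref{lem:network}, there is $\tau$ with $\tau(r_d)=\sum_{i<j}g_{ij}(d_i,d_j)-1/2$.
Use the times $t+\eta\tau$ with $\eta>0$ small.
If the formula is satisfiable, then the users in some $I_d$ strictly prefer $r_d$ to every path of $H^+$.
Otherwise, no path of $H^-$ has least cost for any weight.
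Put identical arcs in front of $H^+$ and $H^-$, and specify the latter arc.

It remains to bound the encoding length.
Write all data over a common denominator.
The crossings have coordinates with denominators at most $2M$, so this takes $2^{O(k)}$ bits before the small parameters are chosen.
There are $O(k)$ small parameters.
Each has to be small compared with a positive difference of costs, evaluated at an endpoint of an interval $I_d$ or at a crossing of two cost functions.
Such a difference is bounded below by the reciprocal of its denominator.
Thus each parameter can be written down directly, and it increases the bit length by at most a constant factor.
The instance is constructed in time $2^{O(k)}$.
An algorithm with running time $L^{o(\log L)}$ would decide formulas with $\Theta(k^2)$ clauses in time $2^{o(k^2)}$.
By the sparsification lemma of Impagliazzo et al.\ (2001), this contradicts the Exponential Time Hypothesis.
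\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Suppose that $Z$ is a distribution-free formulation with $N<R-1$ terms.
Let $Q_\sigma(q)$ be the fraction of the demand that pays a toll greater than $\sigma$.
For $G\in\mathcal G$,
\[
\phi_G(q) \;=\; \frac12+\sum_{\sigma=1}^{R-1}\varphi_G\big(Q_\sigma(q)\big).
\]
The subscript $0$ will refer to the uniform distribution, for which $\varphi_0(p)=p^2/2$.
Let $\varepsilon:=1/(10R)$ and $\gamma_i:=\varepsilon^i/(\varepsilon+\dots+\varepsilon^k)$.
We associate a different term of the formulation with each $g\in\{1,\dots,R-1\}$, which is a contradiction.

\paragraph{Step 1: A valid inequality for each $g$.}
Write $g=\sum_{i=1}^kb_i2^{k-i}$ with $b_i\in\{0,1\}$.
Call the forward arc at node $i$ with toll $b_i2^{k-i}$ \emph{selected}.
Let $r_i(g)$ be the path that follows selected arcs to node $i$ and then exits.
Its toll exceeds $g$ if and only if $b_i=0$.
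Let $q^g$ put the fraction $\gamma_i$ on $r_i(g)$ for $i=1,\dots,k$, and let $\bar Q_\sigma:=Q_\sigma(q^g)$.
The digits of $g$ are not all equal, so
\[
v_g := \bar Q_g=\sum_{\{i\,:\,b_i=0\}}\gamma_i\ \in\ (0,1).
\]
Define constant times $t$ as follows.
Selected arcs have time $0$, and the other forward arcs have time $R$.
The exit arc at node $i$ has time $\sum_{\sigma=S}^{R-1}\bar Q_\sigma$, where $S$ is the toll of $r_i(g)$.
Then $T_r\ge\sum_{\sigma=S_r}^{R-1}\bar Q_\sigma$ for every path $r$, with equality for the paths $r_i(g)$.
Hence $t^\top x(q)\ge\sum_{\sigma=1}^{R-1}\bar Q_\sigma(1-Q_\sigma(q))$.
Let
\[
h_g(x,\zeta) := t^\top x+\zeta-\frac12-\sum_{\sigma=1}^{R-1}\big(\bar Q_\sigma-\bar Q_\sigma^2/2\big).
\]
It follows that
\begin{equation}
\label{eq:slack}
h_g\big(x(q),\phi_0(q)\big)\ \ge\ \frac12\sum_{\sigma=1}^{R-1}\big(Q_\sigma(q)-\bar Q_\sigma\big)^2,
\end{equation}
with equality if $q$ uses only the paths $r_i(g)$.
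We regard $h_g$ as a function of $z$.
Since $t\ge0$, it is nonnegative on $Z_0$.

\paragraph{Step 2: The inequality controls one term.}
We claim that there is an index $j=j(g)$ such that
\begin{equation}
\label{eq:forced}
(u_j-v_g)^2\ \le\ 4N\,h_g(z)\qquad\text{for all }z=(x,\zeta,u,\ell)\in Z_0 .
\end{equation}
Suppose not, and write $v=v_g$.
Then for each $j$ there is $z^j\in Z_0$ with $\Delta_j:=(u^j_j-v)^2>4Nh_g(z^j)$.
Let $z^*\in Z_0$ project to $(x(q^g),\phi_0(q^g))$, so that $h_g(z^*)=0$.
For small $\lambda>0$, the point
\[
z := z^*+\lambda\sum_{j=1}^N(z^j-z^*)/\Delta_j
\]
is a convex combination of points of $Z_0$, and $h_g(z)\le\lambda/4$.

Consider any $j$ with $u^*_j=v$.
On $Z_0$, the affine function $\ell_j-vu_j+v^2/2$ is at least $(u_j-v)^2/2$.
It is therefore nonnegative on $Z_0$ and at least $\Delta_j/2$ at $z^j$, so it is at least $\lambda/2$ at $z$.
Also, $u_j-v=O(\lambda)$ at $z$.
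Thus, for small $\lambda$, the point $z$ satisfies
\begin{equation}
\label{eq:room}
\ell_j-u_j^2/2\ \ge\ \lambda/2-(u_j-v)^2/2\ \ge\ \lambda/3 .
\end{equation}
Fix a smooth function $\chi:[0,1]\to[0,1]$ that equals $1$ near $v$, and that vanishes near $0$, near $1$, and near each $u^*_j$ different from $v$.
For small $\lambda$, the function $p^2/2+\lambda\chi(p)/3$ has a positive second derivative and agrees with $p^2/2$ near $0$ and $1$.
It is therefore $\varphi_G$ for some $G\in\mathcal G$.
For small $\lambda$ we also have $z\in Z_G$: use \eqref{eq:room} if $u^*_j=v$, and use $\chi(u_j)=0$ otherwise.
By Definition~\ref{def:free}, there is $q$ with $x\ge x(q)$ and $\zeta\ge\phi_G(q)$.
Then \eqref{eq:slack} gives
\[
h_g(z)\ \ge\ \frac12\big(Q_g(q)-v\big)^2+\frac\lambda3\,\chi\big(Q_g(q)\big).
\]
Since $\chi=1$ on a fixed neighborhood of $v$, the right side is at least $\lambda/3$ for small $\lambda$.
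This contradicts $h_g(z)\le\lambda/4$ and proves the claim.

\paragraph{Step 3: Different values of $g$ control different terms.}
Let $g\ne g'$, and let $i$ be the first position at which their digits differ.
Then $r_l(g)=r_l(g')$ for all $l\le i$.
Let $\theta:=\sum_{l>i}\gamma_l$.
Then $\theta\le2\varepsilon\gamma_i$ and $|v_g-v_{g'}|\ge\gamma_i-\theta$.

Let $q$ put $\gamma_l$ on $r_l(g)$ for $l<i$, and $\gamma_i+\theta$ on $r_i(g)$.
It is obtained from either $q^g$ or $q^{g'}$ by moving a fraction $\theta$ of the demand.
Let $z\in Z_0$ project to $(x(q),\phi_0(q))$.
Equality holds in \eqref{eq:slack} for both $g$ and $g'$, so $h_g(z)$ and $h_{g'}(z)$ are at most $R\theta^2/2$.
If $j(g)=j(g')$, then \eqref{eq:forced} gives
\[
\gamma_i-\theta\ \le\ |v_g-v_{g'}|\ \le\ 2\sqrt{2NR}\,\theta\ \le\ 4R\theta .
\]
Hence $1\le2\varepsilon(4R+1)=(4R+1)/(5R)$, which is false because $R\ge3$.
Thus $g\mapsto j(g)$ is injective, which contradicts $N<R-1$.
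\end{proof}

\end{document}
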